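# How Far Must an Unbiased Temporal Difference Method Look Ahead? Lower Bounds and Matching Methods for Absorbing Markov Chains

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose we are learning to predict the outcome of a game, and each prediction may be compared only with the next $L$ predictions. Gurvits, Lin and Hanson showed that, for an absorbing Markov chain with $n$ non-absorbing states and a known characteristic polynomial, $L=n$ is enough for a lookup-table temporal difference method to be exactly unbiased. Their method can be unstable when it is run on a different chain. We study the least $L$ for which some method, with time-independent weights of any sign, is unbiased on the given chain and stable on every chain.

Let $Q$ be the transition matrix among non-absorbing states, with spectral radius $\rho$, and put $\kappa=tr\,(I+Q)(I-Q)^{-1}$ and $H=(1+\rho)/(1-\rho)$. Assume that the minimal and characteristic polynomials of $Q$ agree. We prove that the least $L$ is $\kappa+O((\kappa H^2)^{1/3})$, with an absolute constant. If $n\ge2$ and the eigenvalues are non-negative, it is also within constant factors of $\sqrt{\kappa(\kappa-H)}$. The ratio to this quantity tends to $1$ as $H/\kappa\to0$ and to $\pi/2$ as $H/\kappa\to1$.

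## 1 Introduction

A learner who waits for the end of each game obtains an unbiased estimate of the value of every position visited. A learner who looks only a few moves ahead can update sooner, but inherits the errors in the current predictions. Sutton's TD($\lambda$) [10] interpolates between these two choices.

Gurvits, Lin and Hanson [6] enlarged the set of choices by giving the $k$-step temporal difference an arbitrary real weight $C_k$. In their Proposition 1, the Cayley–Hamilton Theorem yields weights for which the expected error vanishes after one epoch, although the method looks only $n$ steps ahead. They warn that its second moment may be large. In their Section 5, they study weights for which learning is stable on every chain and with every non-singular state representation. We call such weights *safe*.

Safety matters for the unbiased method, because the characteristic polynomial we believe in may be wrong. The method of Proposition 1 is in general not safe. TD(1) is both safe and unbiased, but its lookahead is infinite. We therefore ask for the least lookahead $L(Q)$ of a safe method that is unbiased on $Q$. We know of no earlier estimate of $L(Q)$ beyond the trivial lower bound given by the degree of the minimal polynomial.

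The closest later work on signed weights is by Daley, Machado and White [3]. They identify non-negative weights with a recency heuristic and show that violating it can cause divergence. Non-negative weights are almost never unbiased at finite lookahead (Section 3). Deflation [8] also removes slow modes using spectral information, but it modifies the update by a low-rank matrix instead of reweighting temporal differences.

Mathematically, we must interpolate at the eigenvalues by a function with positive real part. Rational interpolants of low degree are well understood [2], but they correspond to infinite lookahead, and we need polynomials. We borrow the use of a Blaschke product built from the spectrum of a chain from [11]. The principle that the phase of an inner function decides such existence questions is familiar from Toeplitz kernels [9]. Our condition $H\ll\kappa$ for a sharp threshold resembles the criterion for separation cut-off in [4].

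In this paper we prove three results. All of them concern exact unbiasedness and time-independent weights. The lower bounds assume that $Q$ is *non-derogatory*, that is, its minimal and characteristic polynomials agree. This holds, for example, when the eigenvalues are distinct.

1. We have $L(Q)=\kappa+O((\kappa H^2)^{1/3})$, with no assumption of reversibility or real spectrum (Theorem 1). The method attaining this gives a bounded unbiased estimate from one truncated walk. At lookahead $(1-\varepsilon)\kappa$, for fixed $\varepsilon>0$, every unbiased method has weights that grow exponentially with $\kappa/H$.
2. For $n\ge2$, we always have $L(Q)\ge\sqrt{\kappa(\kappa-H)}/20$. This order is attained when the eigenvalues are non-negative (Theorem 2).
3. For non-negative eigenvalues and $H/\kappa\to1$, the exact constant is $\pi/2$ (Theorem 3).

The number $\kappa$ is at least the expected length of a walk. So when $H\ll\kappa$, a safe unbiased method must, to first order, look at least as far ahead as an average game lasts. When one slow mode dominates, negative weights can safely reduce the lookahead to the order of the square root of that length.

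Section 3 states the problem precisely, Section 4 proves the first result, and Section 5 proves the other two.

## 2 Notations and Basic Facts

Our notations are collected in Figure 1. The letters $c$ and $K$ denote positive absolute constants, which may change from line to line, and the constants in $O(\cdot)$ are absolute. "The circle" is $|x|=1$ and "the disc" is $|x|\le1$. A function is called *real* if its Taylor or Laurent coefficients are real.

| Symbol | Meaning |
|---|---|
| $Q$ | $n\times n$ transition matrix among non-absorbing states |
| $u$, $d$, $D$ | initial distribution; $d=u(I-Q)^{-1}$, assumed positive; $D=Diag(d)$ |
| $X$, $w$, $V^*$ | state representation, weight vector, true evaluation function |
| $\lambda_1,\dots,\lambda_n$ | eigenvalues of $Q$ with multiplicity, where $\lambda_1=\rho<1$ |
| $\mu_i$ | $(1+\lambda_i)/(1-\lambda_i)$ |
| $H$, $\kappa$, $\kappa_0$ | $H=\mu_1$, $\ \kappa=\sum_i\mu_i$, $\ \kappa_0=\kappa-H$ |
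| $\kappa_*$ | $\max_\theta\sum_{j\ge2}(1-\lvert\lambda_j\rvert^2)/\lvert e^{i\theta}-\lambda_j\rvert^2$ |
| $W$ | $(\kappa H^2)^{1/3}$ |
| $p$, $B$ | $p(x)=\prod_i(x-\lambda_i)$, $\ B(x)=\prod_i\frac{x-\lambda_i}{1-\lambda_ix}$ |
| $p_0$, $B_0$ | the same products over $i\ge2$ |
| $h_\nu$ | $h_\nu(x)=1/(1+\nu(1-x))$, for $\nu>0$ |

Figure 1: Notations.

We will use the following elementary facts.

1. $Re\,\mu_i=(1-|\lambda_i|^2)/|1-\lambda_i|^2>0$ and $|\mu_i|\le H$. Hence $1\le H\le W\le\kappa$. Also $\rho\le e^{-2/H}$.
2. $\kappa=n+2\sum_{k\ge1}tr\,Q^k\ge tr\,(I-Q)^{-1}$. Each column of $(I-Q)^{-1}$ is largest on the diagonal, so $\kappa$ is at least the expected absorption time from any state.
3. $\max(n-1,\kappa_0)\le\kappa_*\le\sum_{i\ge2}(1+|\lambda_i|)/(1-|\lambda_i|)$. In particular $\kappa_*=\kappa_0$ when the eigenvalues are non-negative.
4. $B$ and $B_0$ are real finite Blaschke products. They have modulus one on the circle, equal $1$ at $x=1$, and turn into their reciprocals under $x\mapsto1/x$. Moreover $B'(1)=\kappa$, and $|B_0'|\le\kappa_*$ on the disc.
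5. Let $0<v\le1$ and $\nu v\le1/4$. Then $|h_\nu|\le1/(1-2\nu v)$ for $|x|\le e^v$, and the mean of $|h_\nu|^2$ over $|x|=e^v$ is $1/((1+\nu)^2-\nu^2e^{2v})\le1/\nu$. Since $|h_\nu(e^{i\theta})|^{-2}=1+4\nu(1+\nu)\sin^2(\theta/2)$, we also have
$$1-|h_\nu(e^{i\theta})|\ge c\min(1,\nu^2\theta^2)\qquad(|\theta|\le\pi).$$
6. Let $g$ be even, analytic for $|\omega|\le b$, and bounded by $\varepsilon$ there and on the imaginary axis. By the Schwarz Lemma, $|g(i\theta)-g(0)|\le2\varepsilon\min(1,\theta^2/b^2)$.

## 3 Safe and Unbiased Methods

We consider the method TD($C_{tk}$) of [6] with $C_{tk}=C_k$ for all $t$. The weights are real, not all zero, and vanish for $k>L$. We call $L$ the *lookahead*. After a walk $s(0),s(1),\dots$, the method adds to $w$ the vector
$$Diag(\alpha)\sum_{t}\sum_{k=1}^{L}C_k\,\big(V_{s(t+k)}-V_{s(t)}\big)X_{s(t)}.$$
Here $t$ runs over the times before absorption. We have $V=X^Tw$ on non-absorbing states, and $V$ is the terminal value on absorbing states.

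**Definition 1** *The symbol of the method is $f(x)=\sum_{k=1}^LC_k(1-x^k)$.*

The symbols are exactly the non-zero real polynomials with $f(1)=0$. By [6, Corollary 1], one epoch multiplies the expected error $E(V^*-X^Tw)$ by
$$I-X^TDiag(\alpha)X\,D\,f(Q).\tag{1}$$

**Definition 2** *A method is safe if all eigenvalues of $X^TXDf(Q)$ have positive real parts, for every absorbing chain of any size, every $u$ with $d>0$, and every non-singular $X$.*

This is the property studied in [6, Section 5]. With annealed learning rates it gives convergence with probability one [6, Section 4].

Proposition 1 of [6] takes $X=I$, and takes as learning rates the reciprocals of the expected visit counts. The matrix (1) is then $I-f(Q)$. This remains so if the updates and the visit counts are both restricted to $t\le N$, as they are there.

**Definition 3** *A method is unbiased on $Q$ if $f(Q)=I$. The least lookahead of a safe method that is unbiased on $Q$ is denoted by $L(Q)$.*

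Write $q=1-f$, so that $q(1)=1$ and $C_k$ is the coefficient of $x^k$ in $q$ for $k\ge1$. The method is unbiased if $p$ divides $q$, and for non-derogatory $Q$ the converse holds. The choice in [6] is $q=p/p(1)$.

**Remark:** Other learning rates do not help a lookup table on a connected chain. If (1) vanishes with $X=I$, then $f(Q)$ is diagonal. It commutes with $Q$, so it is a multiple of $I$, and we may rescale $f$.

**Remark:** Negative weights are needed as soon as some $|\lambda_i|<\rho$. Indeed, non-negative weights give $Re\,f(\lambda_i)>f(\rho)$.

The next lemma is a form of the stability criterion of [6, Section 5], and we claim no novelty for it.

**Lemma 1** *A method is safe iff $Re\,f\ge0$ on the circle, or equivalently on the disc.*

**Proof:** Let $Q$ be $\gamma$ times a cyclic permutation, let $u$ be uniform, and let $X=I$. Then $D$ is a multiple of $I$. So safety gives $Re\,f(\gamma\zeta)>0$ for every root of unity $\zeta$ and every $0<\gamma<1$. Necessity follows by continuity.

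For sufficiency, take adjoints in the inner product defined by $D$. In this inner product $\|Q\|\le1$ [6, Corollary 4]. Therefore
$$P(\theta)=I+\sum_{k\ge1}\big(e^{-ik\theta}Q^k+e^{ik\theta}Q^{*k}\big)=(I-e^{i\theta}Q^*)^{-1}(I-Q^*Q)(I-e^{-i\theta}Q)^{-1}\ge0,$$
and
$$f(Q)+f(Q)^*=\frac1\pi\int_{-\pi}^{\pi}Re\,f(e^{i\theta})\,P(\theta)\,d\theta .$$
The mean of $P$ is $I$, and $Re\,f$ has finitely many zeros on the circle, so the integral is positive definite. Thus $Df(Q)+f(Q)^TD>0$. Now apply Lyapunov's Theorem with the matrix $(X^TX)^{-1}$. □

## 4 The Lookahead Threshold

In this section we show that $B$ acts like a delay of $\kappa$ steps near $x=1$, and like no longer a delay elsewhere on the circle. The second property comes from the non-negativity of $Q$.

**Lemma 2** *For $|Re\,\omega|<2/H$ we have $B(e^\omega)=e^{\Psi(\omega)}$, where $\Psi$ is analytic and is imaginary on the imaginary axis. For $|\omega|\le1/H$,*
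$$|\Psi'(\omega)-\kappa|\le\tfrac13\kappa H^2|\omega|^2,\qquad|\Psi(\omega)-\kappa\omega|\le\tfrac19\kappa H^2|\omega|^3.\tag{2}$$
*For $|x|=e^v$ with $0\le v\le1/H$,*
$$|B(x)|\le\exp\big(\kappa v+\tfrac19\kappa H^2v^3\big).\tag{3}$$

**Proof:** Expanding the logarithm of each factor gives
$$\Psi(\omega)=n\omega+2\sum_{k\ge1}\frac{tr\,Q^k}{k}\sinh k\omega .$$
With $s=\tanh(\omega/2)$, summing the geometric series gives
$$\Psi'(\omega)=\sum_i\frac{\mu_i(1-s^2)}{1-\mu_i^2s^2}.$$
At $\omega=1/H$ we have $|\mu_i|s\le1/2$, and so
$$Re\,\frac{\mu_i}{1-\mu_i^2s^2}=\frac{(1-|\mu_i|^2s^2)\,Re\,\mu_i}{|1-\mu_i^2s^2|^2}\le\frac43Re\,\mu_i .$$
Hence $\Psi'(1/H)\le4\kappa/3$. Since $tr\,Q^k\ge0$, the even function $\Psi'$ has non-negative Taylor coefficients. Its constant term is $\kappa$. Therefore
$$|\Psi'(\omega)-\kappa|\le H^2|\omega|^2\big(\Psi'(1/H)-\kappa\big),$$
which gives (2). Non-negativity of the traces also gives $Re\,\Psi(v+i\theta)\le\Psi(v)$, and (3) follows. □

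### 4.1 A Lower Bound

**Proposition 1** *Let $q$ be a real polynomial of degree at most $L<\kappa$, divisible by $p$, with $q(1)=1$. Put $\Delta=\kappa-L$. Then*
$$\max_{|x|=1}|q(x)|\ge\exp\big(\tfrac14(\Delta/W)^{3/2}\big).$$
*If $1-f=q$ for a safe symbol $f$, then $\Delta\le5W$.*

**Proof:** Let $G$ be any polynomial without zeros in the disc such that $|q|\le|G|$ on the circle. By the maximum principle,
$$|q(x)|\le|B(x)|\,|G(x)|,\qquad|x^Lq(1/x)|\le|G(x)|\qquad(|x|\le1).\tag{4}$$
Put $v=\sqrt{\Delta/\kappa}\,/H\le1/H$. Then $\kappa H^2v^3=\Delta v=(\Delta/W)^{3/2}$. For $\omega=ve^{i\varphi}$ with $\cos\varphi<0$, (2) and (4) give
$$\log|q(e^\omega)|+\log|q(e^{-\omega})|\le2\log|G(e^\omega)|-\Delta v|\cos\varphi|+\Delta v/9 .$$
Average over this half circle. The left side has non-negative mean, because $\log|q(e^\omega)|$ is subharmonic and vanishes at $\omega=0$. Thus
$$\text{mean of }\log|G(e^\omega)|\ \ge\ \Big(\frac1\pi-\frac1{18}\Big)\Delta v\ \ge\ \frac14(\Delta/W)^{3/2}.\tag{5}$$
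Taking $G$ constant proves the first claim.

If $1-q$ is safe, then $Re\,q\le1$ on the disc, and we may take $G=2-q$. By (4), $|G|\le2+|B||G|$, so $|G|\le2/(1-|B|)$.

Suppose that $\Delta>5W$. Then $\kappa v\ge\Delta v>11$. By (2), $Re\,\Psi'\ge2\kappa/3$ for $|\omega|\le v$. Integrating horizontally from the imaginary axis, we obtain
$$-\log|B(e^\omega)|\ge\tfrac23\kappa v|\cos\varphi|\ge|\cos\varphi| .$$
Hence $|G(e^\omega)|\le4/|\cos\varphi|$, and the left side of (5) is at most $\log8<2.1$. The right side exceeds $2.7$, a contradiction. □

### 4.2 A Matching Method

The symbol $1-B$ would be safe and unbiased, but it is not a polynomial, and truncating it destroys the interpolation conditions. The next lemma truncates without destroying them. Its proof is the standard iteration for finite sections of Wiener–Hopf equations (compare [1]).

For a given $v$, let $\|\cdot\|_+$, $\|\cdot\|_0$ and $\|\cdot\|_-$ denote the root mean square over $|x|=e^v$, $|x|=1$ and $|x|=e^{-v}$.

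**Lemma 3** *Let $0<v\le1$, and let $\beta$ be a real finite Blaschke product whose zeros lie in $|x|<e^{-v}$. Suppose that $|\beta(x)/x^{L+1}|\le1/2$ for $|x|=e^v$. Let $h$ be real and analytic for $|x|\le e^v$, and put*
$$\varepsilon=\|\beta h/x^{L+1}\|_+/\sqrt v .$$
*Then there are real functions $y_+,y_-$ such that*
$$q=\beta h+\beta y_--x^{L+1}y_+$$
*is a polynomial of degree at most $L$ that vanishes at the zeros of $\beta$, with multiplicity. The functions $y_\pm$ are analytic and bounded by $2\varepsilon$ for $e^{-v/2}\le|x|\le e^{v/2}$, and $\|y_\pm\|_0\le2\varepsilon\sqrt v$.*

**Proof:** Put $\Phi=x^{L+1}/\beta$. Then $|1/\Phi|\le1/2$ for $|x|=e^v$, and by reflection $|\Phi|\le1/2$ for $|x|=e^{-v}$. Let $\Pi_+$ keep the non-negative powers of a Laurent series, and let $\Pi_-$ keep the negative powers. Neither increases any of our three norms. We solve
$$y_-=\Pi_-(\Phi y_+),\qquad y_+=\Pi_+\big((h+y_-)/\Phi\big)$$
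for a real power series $y_+$ with $\|y_+\|_+<\infty$. The first equation gives
$$\|y_-\|_+\le\|y_-\|_-\le\tfrac12\|y_+\|_-\le\tfrac12\|y_+\|_+ .$$
Substituting it in the second therefore defines an affine contraction with ratio at most $1/4$. At its fixed point, both $\|y_+\|_+$ and $\|y_-\|_-$ are at most $\frac43\varepsilon\sqrt v$. This bounds $\|y_\pm\|_0$. On the stated annulus, Cauchy–Schwarz gives
$$|y_\pm|\le\tfrac43\varepsilon\sqrt{v/(1-e^{-v})}\le2\varepsilon .$$
Finally,
$$q=x^{L+1}\,\Pi_-\big((h+y_-)/\Phi\big)=\beta\,\big(h-\Pi_+(\Phi y_+)\big).$$
The first expression has no power above $L$. The second is $\beta$ times a function analytic in the disc. □

**Proposition 2** *Let $0<v\le1$ and $\tau\ge0$. Let $\beta$ be a real finite Blaschke product with $\beta(1)=1$ and with zeros in $|x|<e^{-v}$. Suppose that*
$$|\beta(x)|\le2e^{\tau v}\quad(|x|=e^v),\qquad\tfrac12\le|\beta(e^\omega)e^{-\tau\omega}|\le2\quad(|\omega|\le v).$$
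*Then some real polynomial $q$ of degree at most $\tau+K/v$ vanishes at the zeros of $\beta$, with multiplicity, and satisfies $q(1)=1$ and $|q|\le1$ on the disc. All partial sums of its coefficients are bounded by $K$ in absolute value.*

**Proof:** Let $A$ be a large constant, and put $L+1=\lceil\tau+A/v\rceil$. Apply Lemma 3 with $h=h_\nu$ and $\nu=1/(4v)$. By Fact 5, $\varepsilon\le4e^{-A}$. We obtain $q=\beta\,(h+r)$, where $r=y_--\Phi y_+$.

On the circle $|\Phi|=1$. For $|\omega|\le v/2$ we have $|\Phi(e^\omega)|\le2e^{(A+1)/2}$. So $|r|\le Ke^{-A/2}$ on both sets, with $K$ independent of $A$. The even function
$$g(\omega)=(h+r)(e^\omega)\,(h+r)(e^{-\omega})-h(e^\omega)\,h(e^{-\omega})$$
obeys a bound of the same form. By Facts 5 and 6, for $|\theta|\le\pi$,
$$|q(e^{i\theta})|^2-q(1)^2=|h(e^{i\theta})|^2-1+g(i\theta)-g(0)\le\big(Ke^{-A/2}-c\big)\min(1,\theta^2/v^2).$$
Fix $A$ so large that the right side is non-positive and $q(1)\ge1/2$. Dividing $q$ by $q(1)$ proves the first claim.

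The sum of the coefficients of $q$ up to order $t$ is
$$\frac1{2\pi}\int_{-\pi}^{\pi}q(e^{i\theta})\,\frac{\sin((t+\frac12)\theta)}{\sin(\theta/2)}\,d\theta ,$$
and the kernel is at most $\pi/|\theta|$ in modulus. Since $\|q\|_0\le K\sqrt v$, the range $|\theta|>v/2$ contributes $O(1)$ by Cauchy–Schwarz.

For $|\omega|\le v/2$, the function $q(e^\omega)e^{-\tau\omega}$ is bounded by $K$, and it equals $1$ at the origin. So $q(e^{i\theta})=e^{i\tau\theta}+O(|\theta|/v)$ for $|\theta|\le v/2$. The remainder contributes $O(1)$. Up to $O(1)$, the main term is a combination of two integrals of the form $\int_0^b(\sin\theta/\theta)\,d\theta$, and these are uniformly bounded. □

**Theorem 1** *For every absorbing chain there is a safe unbiased method, depending only on $p$, with lookahead at most $\kappa+KW$ and with $|\sum_{k\ge t}C_k|\le K$ for all $t\ge1$. If $Q$ is non-derogatory, then*
$$\kappa-5(\kappa H^2)^{1/3}\ \le\ L(Q)\ \le\ \kappa+K(\kappa H^2)^{1/3},$$
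*and every unbiased method, safe or not, with lookahead at most $(1-\varepsilon)\kappa$, where $0<\varepsilon<1$, satisfies*
$$1+2\sum_k|C_k|\ \ge\ \exp\big(\varepsilon^{3/2}\kappa/(4H)\big).$$

**Proof:** By Fact 1 and Lemma 2, Proposition 2 applies with $\beta=B$, $\tau=\kappa$ and $v=1/W$. The symbol $1-q$ is unbiased, and it is safe by Lemma 1. The lower bounds follow from Proposition 1, since $|q|\le1+2\sum_k|C_k|$ on the circle. □

**Remark:** The bound on the sums of weights bears on the concern in [6] about the second moment. Start a walk at state $i$ and stop it after $L$ steps. If it is absorbed at time $t\le L$ with terminal value $z$, report $z\sum_{k\ge t}C_k$, and otherwise report $0$. This is the time-zero update of the method at $w=0$, so its mean is $(f(Q)V^*)_i=V_i^*$. For the method of Theorem 1, its modulus is at most $K\max|z|$, for any $n$ and any $Q$.

**Example:** Put $n$ states on a line. At each step the walk stays in place or moves right, each with probability $1/2$, and it is absorbed on leaving the last state. The matrix $Q$ has a single Jordan block, with $H=3$ and $\kappa=3n$. The method of [6] has $q=(2x-1)^n$, so its weights are exponentially large.

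A walk from the first state lasts $2n$ steps on average, and it exceeds $2.9n$ steps with exponentially small probability. Even so, every exactly unbiased method with lookahead $2.9n$ has exponentially large weights, and
$$L(Q)=3n+O(n^{1/3}).$$

## 5 Chains with One Slow Mode

Theorem 1 determines $L(Q)$ to first order when $H\ll\kappa$. When $H$ is comparable to $\kappa$, its lower bound may be empty. In this section we show that $L(Q)$ can then be much smaller than $\kappa$. We assume $n\ge2$ throughout.

### 5.1 Background on Safe Symbols

Let $f$ be a safe symbol of degree at most $L$. By the Fejér–Riesz Theorem [5], $Re\,f=|1-x|^2|b(x)|^2$ on the circle, for some non-zero real polynomial $b$ of degree less than $L$. Put $\gamma_k=\sum_jb_jb_{j+k}$ and $a=2\gamma_0$. Comparing real parts on the circle gives
$$f(x)=a(1-x)-2(1-x)^2\sum_{k=1}^{L-1}\gamma_kx^{k-1}.\tag{6}$$
Conversely, every non-zero real $b$ of degree less than $L$ defines a safe symbol by (6). Since $2|\gamma_k|\le a$,
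$$|f'(x)+a|\le a\big(2L|1-x|+\tfrac12L^2|1-x|^2\big)\qquad(|x|\le1),\tag{7}$$
$$f(1-\delta)\ge a\delta(1-L\delta)\qquad(0\le\delta\le1).\tag{8}$$

Note that $a=\sum_kkC_k$ and $f(0)=\sum_kC_k$. For non-negative weights $a/f(0)\le L$. Fejér's sine window [5] makes this ratio quadratic in $L$ without losing safety.

**Lemma 4** *For every $\ell\ge1$ there is a safe symbol $\phi_\ell$ of degree at most $\ell$ with $\phi_\ell(0)=1$ and*
$$\phi_\ell(1-\delta)\ge\frac{2\ell^2}{\pi^2}\,\delta\,(1-\ell\delta)\qquad(0\le\delta\le1/\ell).$$

**Proof:** Take $b_j=\sin(\pi(j+1)/(\ell+1))$ for $0\le j<\ell$. Then
$$f(0)=\|(1-x)b\|_0^2=4\gamma_0\sin^2\frac{\pi}{2\ell+2},$$
so $a/f(0)\ge2\ell^2/\pi^2$. Put $\phi_\ell=f/f(0)$ and use (8). □

The next lemma is a converse. Its proof estimates an extreme eigenvalue of a matrix of the type studied in [7].

**Lemma 5** *Let $f$ be safe, of degree at most $L$. For $0<s<1$ and $x=(1-s)/(1+s)$, we have $f(x)>0$ and*
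$$\frac{2a}{f(x)}\le\frac1s+\frac{4s}{\pi^2}\Big(L+\frac1s\Big)^2 .$$

**Proof:** By Poisson's formula, $f(x)$ is the mean over $\theta$ of $F(\theta)|b(e^{i\theta})|^2$, where
$$F(\theta)=\frac{(1-x^2)|1-e^{i\theta}|^2}{|1-xe^{i\theta}|^2}=\frac{4s}{1+s^2\cot^2(\theta/2)} .$$
The Fourier coefficients of $F$ are $F_j=-(1-x)^2x^{|j|-1}$ for $j\ne0$. So $f(x)=b^TMb$, where $M=(F_{j-k})$ is a symmetric $L\times L$ matrix with negative off-diagonal entries.

Put $\theta=\pi/(L+1/s)$. Index the rows and columns of $M$ by $-(L-1)/2,\dots,(L-1)/2$. On this range $\xi_k=\cos k\theta$ is positive. Summing over all $k$ congruent to $(L-1)/2$ modulo $1$ gives $\sum_kF_{j-k}\xi_k=F(\theta)\xi_j$. For a row index $j$, the terms with $k\ge(L+1)/2$ add up to a negative multiple of
$$Re\,\frac{e^{i\theta(L+1)/2}}{1-xe^{i\theta}} .$$
The argument of this fraction lies between $0$ and $\theta(L+1)/2+x\theta/(1-x)=\pi/2$. So these terms have a non-positive sum, and by symmetry so do the terms with $k\le-(L+1)/2$.

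Hence $M\xi\ge F(\theta)\xi$ entrywise. By the Perron–Frobenius Theorem, the least eigenvalue of $M$ is at least $F(\theta)$. Thus $f(x)\ge F(\theta)\,a/2$, and we finish with $\cot(\theta/2)\le2/\theta$. □

### 5.2 The Square-Root Law

**Proposition 3** *Let $f$ be safe, of degree at most $L$, and let $p$ divide $1-f$. Then $|\mu_i|<6L$ for all $i\ge2$. Moreover, for $0<s<1$,*
$$\kappa\tanh\sigma\le\frac1s+\frac{4s}{\pi^2}\Big(L+\frac1s\Big)^2,\qquad\text{where }\ \sigma=\sum_{i\ge2}\frac{s\,Re\,\mu_i}{1+s^2|\mu_i|^2}.\tag{9}$$

**Proof:** By (7), $Re\,f'<0$ on the convex set $\{|x|\le1,\ |1-x|\le1/(3L)\}$. So $1-f$ has at most one zero there, counted with multiplicity. An eigenvalue with $|\mu_i|\ge6L$ lies in this set, and then so does $\lambda_1$, since $\mu_1\ge|\mu_i|$. This proves the first claim.

As in (4), the maximum principle gives
$$|1-f|\le|B|\,|1+f|\quad\text{on the disc.}\tag{10}$$
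Letting $x$ increase to $1$ and comparing first-order terms, we get $2a\ge\kappa$.

At $x=(1-s)/(1+s)$, the $i$th factor of $B$ is $(1-\mu_is)/(1+\mu_is)$. Its squared modulus is
$$\frac{1-t_i}{1+t_i}\le e^{-2t_i},\qquad t_i=\frac{2s\,Re\,\mu_i}{1+s^2|\mu_i|^2}.$$
So $|B(x)|\le e^{-2\sigma}$, and (10) gives $1/f(x)\ge\tanh\sigma$. Now apply Lemma 5. □

**Theorem 2** *For every absorbing chain with $n\ge2$, we have $L(Q)\le K\sqrt{\kappa\kappa_*}$. If $Q$ is non-derogatory, then $L(Q)\ge\sqrt{\kappa\kappa_0}/20$. If in addition the eigenvalues are non-negative, these two bounds agree up to a constant factor.*

**Proof:** *Lower bound.* Put $L=L(Q)$ and take $s=1/(6L)$ in (9). Then $\sigma\ge\kappa_0/(12L)$, and the right side of (9) is at most $10L$. Suppose that $L<\sqrt{\kappa\kappa_0}/20$. Then $\tanh\sigma\le10L/\kappa<1/2$, so $\sigma\le20L/\kappa$. This gives $\kappa\kappa_0\le240L^2$, a contradiction.

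*Upper bound.* If $H/\kappa_*$ is below any fixed constant, then $\kappa\le K\kappa_*$, and the bound $L(Q)\le K\kappa$ from Theorem 1 is enough. So assume that $H/\kappa_*$ is large. Then $\rho$ is not a root of $p_0$.

Let $\mathcal S_L$ be the set of safe symbols $f$ of degree at most $L$ such that $p_0$ divides $1-f$. This set is convex. Therefore
$$\text{if }f_-,f_+\in\mathcal S_L\text{ and }f_-(\rho)\le1\le f_+(\rho),\text{ then }L(Q)\le L.\tag{11}$$

Put $v=1/(4\kappa_*)$. By Fact 4, $3/4\le|B_0|\le4/3$ for $e^{-v}\le|x|\le e^v$. So Proposition 2 applies to $B_0$ with $\tau=0$. Multiply the resulting polynomial by $x^{\lceil\kappa_*\rceil}$ and call the product $Y_0$. It is divisible by $p_0$, has degree at most $K\kappa_*$, and satisfies $|Y_0|\le Y_0(1)=1$ on the disc.

Let $\delta=1-Y_0(\rho)$. From $Y_0(\rho)\le\rho^{\kappa_*}$ and Bernstein's inequality $|Y_0'|\le\deg Y_0$, we obtain
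$$\kappa_*/H\le\delta\le K\kappa_*/H .$$
In particular $\delta$ is small. Take
$$f_-=1-Y_0,\qquad f_+=\phi_\ell(Y_0),\qquad\ell=\lceil\pi/\sqrt\delta\,\rceil .$$
Then $f_-(\rho)=\delta\le1$, and Lemma 4 gives $f_+(\rho)\ge2(1-\ell\delta)\ge1$. Both symbols lie in $\mathcal S_L$ with $L=\ell\deg Y_0\le K\sqrt{H\kappa_*}$. Now use (11).

The last claim of the theorem is Fact 3. □

### 5.3 The Exact Constant

The last construction loses a constant factor because it truncates $B_0$ before composing with $\phi_\ell$. We recover this factor by composing first.

**Theorem 3** *Let $n\ge2$, and let $Q$ be non-derogatory with non-negative eigenvalues. Then*
$$\Big|\frac{L(Q)}{\sqrt{\kappa\kappa_0}}-\frac\pi2\Big|\le K\Big(\frac{\kappa_0}{\kappa}\Big)^{1/3}\log\frac{2\kappa}{\kappa_0}.$$

**Proof:** Put $m=\sqrt{\kappa/\kappa_0}$, so that $\sqrt{\kappa\kappa_0}=m\kappa_0$ and $H=(m^2-1)\kappa_0$. By Theorem 2 we may assume that $m$ is large. Note that $1\le\mu_i\le\kappa_0$ for $i\ge2$.

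*Lower bound.* Put $t=m^{-1/3}$ and take $s=t/\kappa_0$ in (9). Then $\sigma\ge t/(1+t^2)$, so $\tanh\sigma\ge t(1-2t^2)$. Dividing (9) by $s\kappa\kappa_0$ gives
$$1-2t^2\le t^4+\frac4{\pi^2}\Big(\frac{L(Q)}{m\kappa_0}+t^2\Big)^2 .$$
Hence $L(Q)/(m\kappa_0)\ge\pi/2-Km^{-2/3}$.

*Upper bound.* We use (11) with the same $f_-$ as before, whose degree is at most $K\kappa_0$. To construct $f_+$, put
$$\nu=\kappa_0/m,\qquad v=1/(\kappa_0m^{1/3}),\qquad Y=B_0h_\nu .$$
We have $B_0(\rho)=\prod_{i\ge2}(H-\mu_i)/(H+\mu_i)$ and $h_\nu(\rho)=1-O(m^{-3})$. Therefore
$$1-Y(\rho)=2m^{-2}\big(1+O(1/m)\big).$$
By Lemma 4, there is an integer $\ell\le\pi m/2+K$ such that
$$\phi_\ell(Y(\rho))\ge1+1/m.\tag{12}$$

Apply (3) to the matrix $Diag(\lambda_2,\dots,\lambda_n)$, whose parameter $H$ is at most $\kappa_0$. Together with Fact 5 and $\nu v=m^{-4/3}$, it shows that both $|B_0|$ and $|Y|$ are at most $\exp(\kappa_0v+K/m)$ for $|x|=e^v$. Since $\phi_\ell(0)=1$ and $Re\,\phi_\ell\ge0$ on the disc, all coefficients of $\phi_\ell$ have modulus at most $2$. Hence
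$$|1-\phi_\ell(Y)|\le Km\,|h_\nu|\,e^{\ell\kappa_0v}\qquad(|x|=e^v).$$
Now apply Lemma 3 with
$$\beta=B_0,\qquad h=\frac{1-\phi_\ell(Y)}{B_0},\qquad L+1=\Big\lceil\ell\kappa_0+\frac{12\log m}{v}\Big\rceil .$$
The function $h$ is analytic because $\phi_\ell(0)=1$. By Fact 5,
$$\varepsilon\le Km\cdot m^{-12}(\nu v)^{-1/2}\le Km^{-10}.$$
We obtain a real polynomial
$$q=1-\phi_\ell(Y)+r,\qquad r=B_0y_--x^{L+1}y_+,$$
of degree at most $L$ and divisible by $p_0$.

The circle, the point $\rho$, and the points $e^\omega$ with $|\omega|\le1/(L+1)$ all lie in the annulus of Lemma 3. At all of them $|B_0|$ and $|x|^{L+1}$ are bounded by $K$, so $|r|\le Km^{-10}$. Apply Fact 6 to the even part of $r(e^\omega)$, and use $L+1\le Km\kappa_0=Km^2\nu$. This gives
$$|Re\,r(e^{i\theta})-r(1)|\le Km^{-6}\min(1,\nu^2\theta^2).$$
On the other hand, Harnack's inequality and Fact 5 give, for $|\theta|\le\pi$,
$$Re\,\phi_\ell(Y(e^{i\theta}))\ge\frac{1-|Y(e^{i\theta})|}{1+|Y(e^{i\theta})|}\ge c\min(1,\nu^2\theta^2).$$
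So for large $m$ the symbol
$$f_+=1-\frac{q}{q(1)}=\frac{\phi_\ell(Y)+r(1)-r}{1+r(1)}$$
belongs to $\mathcal S_L$. By (12), $f_+(\rho)\ge1$. From (11) we conclude that
$$L(Q)\le\max(L,\deg f_-)\le\tfrac\pi2m\kappa_0+K\kappa_0m^{1/3}\log m .$$
□

**Example:** Let $P$ be a fixed irreducible, aperiodic, non-derogatory stochastic matrix with $n\ge2$, and let $Q=\gamma P$. A walk lasts $1/(1-\gamma)$ steps on average. As $\gamma\to1$, both $\kappa_0$ and $\kappa_*$ have finite positive limits. By Theorem 2, $L(Q)$ grows like $(1-\gamma)^{-1/2}$.

If the eigenvalues of $P$ are non-negative, let $\mathcal K=\sum_{i\ge2}1/(1-\lambda_i(P))$ be its Kemeny constant. Theorem 3 then gives
$$L(Q)\sim\pi\sqrt{\frac{\mathcal K-(n-1)/2}{1-\gamma}}\qquad(\gamma\to1).$$

**Remark:** One case is not settled here. If $\kappa_0$ is much smaller than both $H$ and $\kappa_*$, as can happen for nearly periodic chains, the two bounds of Theorem 2 do not match.
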